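# A QP-free algorithm for mathematical programs with complementarity constraints: second-order limit points under LICQ without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior point QP-free algorithm is given for mathematical programs with complementarity constraints. We assume locally Lipschitz Hessians and a starting point that satisfies all inequalities strictly. We also assume that the iterates stay in a compact set on which the active gradients are linearly independent and the complementarity gap has no infeasible stationary point. Then every accumulation point of the outer iterates is strongly stationary and satisfies the second-order necessary condition on the whole critical cone. No form of strict complementarity is needed. An $\varepsilon$-KKT point is reached with $O(\varepsilon^{-3/2})$ linear systems and evaluations, with a constant that is polynomial in the number of constraints and the regularity constants. The exponent $3/2$ equals that of the known lower bound for unconstrained problems.

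**Keywords:** Complementarity constraints; QP-free algorithm; Second-order conditions; Global convergence; Worst-case complexity

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\qquad 0\le F(x,y)\perp y\ge 0,\tag{1}$$

where $f$, $g$ and $F$ map $\mathbb R^{n+m}$ to $\mathbb R$, $\mathbb R^{m_g}$ and $\mathbb R^m$. Its applications and optimality theory are described in [2, 3].

QP-free methods obtain their directions from systems of linear equations (SLEs). Li and Zhang [1] proposed such a method for (1). Their main theorem states that its accumulation points are KKT (strongly stationary) points. It assumes boundedness, linear independence, a $P_0$ property of $\nabla_yF$, the absence of infeasible stationary points, and lower-level strict complementarity (LLSC). The conclusion is of first order and comes with no rate.

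Several methods do without LLSC. Anitescu, Tseng and Wright [4] derive first-order stationarity from second-order points of penalized nonlinear programs. Nurkanović and Leyffer [6] reach B-stationary points under the Mangasarian–Fromovitz condition for MPCCs, which is weaker than linear independence (MPCC-LICQ). Their method solves nonlinear programs and linear programs with complementarity constraints. Birgin and Martínez [7] obtain strong stationarity under MPCC-LICQ, and Hu et al. [8] obtain B-stationarity almost surely for linear and quadratic problems. These are first-order guarantees. The complexity analysis in [9] concerns the weaker notions of M- and C-stationarity.

Second-order guarantees are limited even for ordinary nonlinear programs. The usual one is nonnegative curvature on the *subspace* tangent to all active constraints [10]. Without strict complementarity this subspace can be much smaller than the critical cone, and Gould and Toint [11] showed that barrier minimizers can converge to a point with negative curvature in that cone. Approximate conditions on cones are reached in [12] for linear constraints, and in [13] by global minimization of Taylor models.

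As for rates, barrier methods attain the order $\varepsilon^{-3/2}$ for linear constraints [14, 15]. For nonlinear inequalities, Hinder and Ye [16] obtain approximate Fritz John points with $O(\varepsilon^{-7/4})$ trust-region subproblems and no constraint qualification.

Under Assumptions 1–4 below (locally Lipschitz Hessians, bounded iterates, linear independence, no infeasible stationary point), our algorithm has the following properties.

(a) It uses only matrix factorizations and SLEs, and it increases its penalty parameter finitely often.

(b) Every accumulation point of the outer iterates is a KKT point. LLSC, strict complementarity of the multipliers and the $P_0$ property are not assumed.

(c) Every such point satisfies the second-order necessary condition on the whole critical cone. For a quadratic objective and affine constraint functions it is a local minimizer.

(d) An $\varepsilon$-KKT point costs $O(\varepsilon^{-3/2})$ factorizations and evaluations, with no factor exponential in $m$.

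To our knowledge, (c) and (d) are new for MPCCs with nonlinear constraints. Proposition 1 shows that the regularity hypotheses of [1] imply ours. We do need more smoothness than [1], and our interior starting point is of a different kind (Remark 1).

Several tools are borrowed. The barrier-penalty function is that of [5], and the negative curvature of its product term was exploited in [4]. The multiplier estimate is from [18], and the shifted correction follows [19]. The alternation of regularized Newton and negative curvature steps follows [15]. Step 4 is related to the swaps of [7], and Lemma 1 is a form of the classical face-by-face copositivity tests (see [20]). The main new device is a search of approximate critical cones at many scales. Each search is run only if the decrease it could produce would pay for its cost, which is what makes (c) and (d) compatible.

## 2 Preliminaries and reformulation

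We treat a slightly more general problem. Let $z\in\mathbb R^p$, let $c=(c_1,\dots,c_N)^{\mathrm T}$, and let $\mathcal P$ be a family of disjoint two-element subsets of $\{1,\dots,N\}$. Consider

$$\min\ f(z)\quad\text{s.t.}\quad c(z)\ge0,\qquad c_i(z)c_j(z)=0\quad(\{i,j\}\in\mathcal P).\tag{2}$$

Problem (1) is the case $z=(x,y)$, $c=(-g,F,y)$, with $F_i$ paired with $y_i$.

Put $\bar c_i=c_j$ if $\{i,j\}\in\mathcal P$, and $\bar c_i=0$ if $i$ is unpaired. A pair is *biactive* at $z$ if both of its members vanish there. LLSC means that no pair is biactive. We write

$$A=(\nabla c_1,\dots,\nabla c_N),\qquad C=\operatorname{diag}(c),\qquad B=A^{\mathrm T}A+C^2,\qquad L(z,\omega)=f(z)-\omega^{\mathrm T}c(z),$$

$$\widetilde X=\{z\mid c(z)\ge0\},\qquad \widetilde X_0=\{z\mid c(z)>0\}.$$

Norms are Euclidean, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. Arguments are omitted when they are clear.

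**Definition 1** ([1, 3]) A feasible point $z^*$ of (2) is a *KKT point* if there is $\omega^*$ such that, at $z^*$,

$$\nabla f=A\omega^*,\qquad c_j\omega_j^*=0\ \text{ for all } j,\qquad \omega^*_j\ge0\ \text{ whenever } \bar c_j=0 .$$

For (1), this is Definition 2 of [1].

**Definition 2** The *critical cone* $\mathcal C(z^*)$ consists of all $h$ such that, at $z^*$,

$$\begin{aligned}&\nabla f^{\mathrm T}h=0,\qquad \nabla c_j^{\mathrm T}h\ge0\ \text{ if } c_j=0,\qquad \nabla c_j^{\mathrm T}h=0\ \text{ if } c_j=0<\bar c_j,\\ &(\nabla c_i^{\mathrm T}h)(\nabla c_j^{\mathrm T}h)=0\ \text{ for each biactive pair } \{i,j\}.\end{aligned}$$

A KKT point is a *second-order KKT point* if

$$h^{\mathrm T}\nabla^2_{zz}L(z^*,\omega^*)h\ge0\qquad\text{for all } h\in\mathcal C(z^*).\tag{3}$$

Under MPCC-LICQ every local minimizer is a second-order KKT point. Conversely, a KKT point at which (3) is strict for all $h\neq0$ is a strict local minimizer [3].

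Define the complementarity gap and the penalty function by

$$\theta=\sum_{\{i,j\}\in\mathcal P}c_ic_j,\qquad f_r=f+r\theta .$$

Then $\nabla\theta=A\bar c$, and the feasible set of (2) is $\{z\in\widetilde X\mid\theta(z)=0\}$. We shall minimize $f_r$ over $\widetilde X$. The Lagrangian Hessian of that problem is

$$H_r(z,\lambda)=\nabla^2f_r(z)-\sum_j\lambda_j\nabla^2c_j(z).$$

With $\omega=\lambda-r\bar c(z)$, differentiation gives

$$\begin{aligned}\nabla f_r-A\lambda&=\nabla f-A\omega,\\ h^{\mathrm T}H_r(z,\lambda)h&=h^{\mathrm T}\nabla_{zz}^2L(z,\omega)h+2r\sum_{\{i,j\}\in\mathcal P}(\nabla c_i^{\mathrm T}h)(\nabla c_j^{\mathrm T}h).\end{aligned}\tag{4}$$

*Remark 1* The algorithm starts in $\widetilde X_0$. For (1) this means $g<0$, $F>0$ and $y>0$, whereas [1] needs only $g<0$. If only such a point is known, one can follow the idea of [23], add variables $v,v'$, and write the complementarity constraint as

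$$0\le v-F\perp e\ge0,\qquad 0\le v'-y\perp e\ge0,\qquad 0\le v\perp v'\ge0 .$$

This has the form (2), and large $v,v'$ give an interior point. The assumptions below then refer to the enlarged problem.

## 3 Description of the algorithm

The following assumption is in force from now on.

**Assumption 1** The functions $f$ and $c_j$ have locally Lipschitz second derivatives.

At $z\in\widetilde X_0$ the matrix $B$ is positive definite. It is the coefficient matrix of two SLEs. The first defines a multiplier estimate $\lambda(z)$:

$$B\lambda(z)=A^{\mathrm T}\nabla f_r(z).\tag{5}$$

The second corrects a step $d$ and defines the trial point $T(z,d)$:

$$B\xi=-q,\qquad q=c(z+d)-c(z)-A^{\mathrm T}d-r\|d\|^3e,\qquad T(z,d)=z+d+A\xi .\tag{6}$$

Curvature on a polyhedral cone can also be examined by SLEs.

**Lemma 1** *Let $Q$ be symmetric, let $D\subseteq W\subseteq\{1,\dots,N\}$, and put*

$$\mathcal C=\{h\mid \nabla c_j^{\mathrm T}h=0\ (j\in W\setminus D),\ \ \nabla c_j^{\mathrm T}h\ge0\ (j\in D)\}.$$

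*One test of positive definiteness on a subspace and $2^{|D|}-1$ SLEs suffice to find $h\in\mathcal C\setminus\{0\}$ with $h^{\mathrm T}Qh\le0$, or to show that none exists.*

*Proof* Let $S=\{h\mid\nabla c_j^{\mathrm T}h=0,\ j\in W\}$. If $Q$ is not positive definite on $S$, the first nonpositive pivot in a Cholesky factorization of its restriction to $S$ yields $h$.

Otherwise put $a=\sum_{j\in D}\nabla c_j$. For each $J\subsetneq D$, let $E_J$ have the columns $\nabla c_j$, $j\in(W\setminus D)\cup J$, followed by $a$. Compute a solution, if there is one, of

$$Qh+E_J\zeta=0,\qquad E_J^{\mathrm T}h=(0,\dots,0,1)^{\mathrm T},\tag{7}$$

and check whether $h\in\mathcal C$ and $h^{\mathrm T}Qh\le0$.

Suppose that a vector of the required kind exists. It is not in $S$, so a positive multiple of it lies in $\Pi=\{h\in\mathcal C\mid a^{\mathrm T}h=1\}$. On $\Pi$ the component of $h$ orthogonal to $S$ is bounded. Hence $h^{\mathrm T}Qh$ is coercive on $\Pi$ and attains a nonpositive minimum. Choose a minimizer $h^*$ for which $J=\{j\in D\mid\nabla c_j^{\mathrm T}h^*=0\}$ is maximal. Then $J\ne D$.

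For small $u\in\ker E_J^{\mathrm T}$ we have $h^*+u\in\Pi$. Thus $u^{\mathrm T}Qh^*=0$ and $u^{\mathrm T}Qu\ge0$ on this kernel. If $u^{\mathrm T}Qu=0$ for some $u\ne0$ in it, then $u\notin S$. Since $a^{\mathrm T}u=0$, some $j\in D\setminus J$ has $\nabla c_j^{\mathrm T}u<0$. Moving along $u$ until a new constraint becomes active gives a minimizer with a larger $J$, a contradiction.

So $Q$ is positive definite on $\ker E_J^{\mathrm T}$. Therefore (7) is solvable for this $J$, and every solution has $h=h^*$. □

The algorithm keeps a penalty parameter $r\ge1$ and a tolerance $\delta\in\{1,\frac12,\frac14,\dots\}$. They determine

$$\Delta=\frac{\delta}{r^3},\qquad \mu=\delta\Delta^2=r^3\Delta^3,\qquad \Phi(z)=f_r(z)-\mu\sum_j\log c_j(z),$$

with $\Phi=+\infty$ outside $\widetilde X_0$. At the current point we put $G=I+\Delta^2AC^{-2}A^{\mathrm T}$ and $\|d\|_G^2=d^{\mathrm T}Gd$.

**Algorithm 1**

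*Step 0.* (Initialization) Choose $z=z^{\rm in}\in\widetilde X_0$. Set $r=\delta=1$ and $k=0$.

*Step 1.* (Direction) Solve (5) and attempt a Cholesky factorization of $Q=H_r(z,\lambda(z))+4\delta G$.

1. If $Q$ is not positive definite, obtain $d$ with $d^{\mathrm T}Qd\le0$, $\nabla\Phi(z)^{\mathrm T}d\le0$ and $\|d\|_G=\Delta/4$. Go to Step 2.
2. Otherwise solve $Qd=-\nabla\Phi(z)$. If $\|d\|_G\le\Delta/4$, go to Step 3. If not, shorten $d$ so that $\|d\|_G=\Delta/4$, and go to Step 2.

*Step 2.* (Long step) If $\Phi(T(z,d))\le\Phi(z)-\mu/32$, replace $z$ by $T(z,d)$; otherwise double $r$. Return to Step 1.

*Step 3.* (Short step) Put $\hat z=T(z,d)$, $u=C(z)^{-1}A(z)^{\mathrm T}d$ and $\hat\lambda_j=\mu(1-4u_j)/c_j(z)$. Test whether

$$\|\nabla f_r(\hat z)-A(\hat z)\hat\lambda\|\le2\delta\Delta,\qquad \max_j c_j(\hat z)\hat\lambda_j\le3\mu,\qquad \Phi(\hat z)\le\Phi(z)+\frac{\mu}{32}.\tag{8}$$

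If not, double $r$ and return to Step 1. In Steps 4 and 5 all functions are evaluated at $\hat z$, and $\hat H=H_r(\hat z,\hat\lambda)$.

*Step 4.* (Complementarity) If some pair has $c_ic_j>r\mu$, label it so that $c_i\le c_j$ and solve

$$B\zeta=\frac{c_j}{r}(e_i-e_j).$$

In that case put $d=A\zeta$ and $w=1$, and go to Step 6.

*Step 5.* (Cone search) For $\eta=\delta,2\delta,4\delta,\dots,1$ in turn, form the working sets

$$W_\eta=\{j\mid c_j\le\eta\},\qquad D_\eta=\{j\in W_\eta\mid\hat\lambda_j\le\eta^2/r^4\},$$

and let $\mathcal C_\eta$ be the corresponding cone of Lemma 1. If

$$2^{|D_\eta|}\le(\eta/\delta)^3,\tag{9}$$

apply Lemma 1 to $\hat H+8\eta I$ on $\mathcal C_\eta$. As soon as a vector $h$ is found, put $d=\eta h/(r^3\|h\|)$ and $w=(\eta/\delta)^3$, and go to Step 6.

If no vector is found, record the *outer iterate* $z^k=\hat z$, together with $\lambda^k=\hat\lambda$ and $\omega^k=\hat\lambda-r\bar c(\hat z)$. Halve $\delta$, increase $k$ by one, and return to Step 1 with $z$ unchanged.

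*Step 6.* (Acceptance) If $\Phi(T(\hat z,d))\le\Phi(\hat z)-w\mu/4$, replace $z$ by $T(\hat z,d)$; otherwise double $r$. Return to Step 1.

*Remark 2* In Step 3 we have $\|u\|\le\|d\|_G/\Delta\le1/4$, so $0\le c_j(z)\hat\lambda_j\le2\mu$. The last test in (8) ensures $\hat z\in\widetilde X_0$. The iterate $z^k$ is recorded with $\delta=\delta_k:=2^{-k}$.

## 4 Global convergence

We first show that no test fails once $r$ is large. We then show that infinitely many outer iterates are produced, and finally pass to the limit.

**Assumption 2** All points $z$, and all points $\hat z$ that pass (8), lie in a compact set $Z\subseteq\widetilde X$.

**Assumption 3** At each $z\in Z$, the gradients $\nabla c_j(z)$ with $c_j(z)=0$ are linearly independent.

**Assumption 4** If $z\in Z$ and $\theta(z)>0$, there is no $\lambda\ge0$ with $\nabla\theta(z)=A(z)\lambda$ and $C(z)\lambda=0$.

At feasible points, Assumption 3 is MPCC-LICQ. Assumption 4 has the same role as Assumption 4 of [1]. For the comparison with [1], let $\psi(a,b)=a+b-\sqrt{a^2+b^2}$.

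**Proposition 1** *For problem (1), let $(x,y)\in\widetilde X$ have no biactive pair. Suppose that, for every $v$ with all $(y_i,v_i)\ne(0,0)$, the gradients with respect to $(x,y,v)$ of the functions $v_i-F_i$, $\psi(y_i,v_i)$ and the active $g_j$ are linearly independent. Then the conditions in Assumptions 3 and 4 hold at $(x,y)$.*

*Proof* Eliminating the $v$-components shows that the vectors $\psi_b'(y_i,v_i)\nabla F_i+\psi'_a(y_i,v_i)\nabla y_i$ and the active $\nabla g_j$ are independent.

If $y_i>0$, the ratio $\psi'_a/\psi'_b$ takes every value in $[0,\infty)$ as $v_i$ ranges over $[0,\infty)$. Choose $v_i$ so that it equals $F_i/y_i$. If $y_i=0<F_i$, choose $v_i=1$, which gives $(\psi_a',\psi_b')=(1,0)$. Thus the vectors $\nabla(y_iF_i)$ and the active $\nabla g_j$ are independent.

The gradient of an active member of the $i$th pair is a positive multiple of $\nabla(y_iF_i)$, which gives Assumption 3. If $\theta>0$, some pair has no active member. Then $\nabla\theta=\sum_i\nabla(y_iF_i)$ is outside the span of the active gradients, which gives Assumption 4. □

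The independence required here follows from Assumptions 1 and 2 of [1], imposed for all small smoothing parameters [1, Proposition 3]. Interior points have no biactive pair. So if, as in Assumption 3 of [1], the iterates are bounded and their accumulation points satisfy LLSC, then Assumptions 2–4 hold with $Z$ equal to the closure of the set of iterates.

**Lemma 2** *Under Assumptions 1–4 there is $s\in(0,1]$ such that, for all $z\in Z$,*

$$B\succeq s^2I,\qquad \|\nabla\theta-A\lambda\|+\|C\lambda\|\ge s\,\theta\quad\text{for all }\lambda\ge0.\tag{10}$$

*Proof* Since $\lambda^{\mathrm T}B\lambda=\|A\lambda\|^2+\|C\lambda\|^2$, the first bound follows from Assumption 3 and compactness.

If the second fails for every $s$, there is a sequence of pairs $(z,\lambda)$ with $z\in Z$, $\lambda\ge0$ and $\theta>0$ along which

$$\big(\|\nabla\theta-A\lambda\|+\|C\lambda\|\big)/\theta\to0 .$$

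By the first bound $\lambda$ is bounded, so we may assume that the sequence converges. Assumption 4 forces $\theta\to0$.

Put $\omega=\lambda-\bar c$. Then $A\omega=o(\theta)$ and $C\omega=O(\theta)$, so $\omega=O(\theta)$. For a pair with $c_i\le c_j$ we have $c_i\le\sqrt\theta$, and hence $c_ic_j=c_i\lambda_i-c_i\omega_i=o(\theta)$. Summing over the pairs gives $\theta=o(\theta)$, a contradiction. □

Let $\Gamma\ge1$ bound the following quantities on every closed unit ball centered in $Z$: the values $|c_j|$, the norms of the first and second derivatives of $f$ and $c_j$, and the Lipschitz constants of the second derivatives.

Below, $K$ denotes positive numbers that may change from line to line, each bounded by a universal polynomial in $N$, $\Gamma$ and $1/s$. "For large $r$" means for $r\ge K$, uniformly in $\delta$. By (5) and (10), $\|\lambda(z)\|\le Kr$. The derivatives of $f_r$ and the Lipschitz constant of its Hessian are also at most $Kr$.

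**Lemma 3** *Let Assumptions 1–4 hold. For large $r$, $z\in Z\cap\widetilde X_0$ and $\|d\|\le1/r$, the point $z^+=T(z,d)$ satisfies $\|z^+-z-d\|\le K\|d\|^2$ and*

$$-Kc_j\|d\|^2\le c_j(z^+)-c_j-\nabla c_j^{\mathrm T}d\le Kc_j\|d\|^2+2r\|d\|^3,\tag{11}$$

$$f_r(z^+)\le f_r(z)+\nabla f_r^{\mathrm T}d+\tfrac12d^{\mathrm T}H_r(z,\lambda(z))d+Kr^2\|d\|^3.\tag{12}$$

*Proof* In (6) we have $\|q\|\le K\|d\|^2$ and $|q_j-\frac12d^{\mathrm T}\nabla^2c_jd|\le Kr\|d\|^3$. Hence $\|\xi\|$ and $\|A\xi\|$ are at most $K\|d\|^2$, and $\|z^+-z\|\le2\|d\|\le1$ for large $r$.

Since $A^{\mathrm T}A\xi=-q-C^2\xi$, we have

$$c(z+d)+A^{\mathrm T}A\xi=c+A^{\mathrm T}d+r\|d\|^3e-C^2\xi .$$

The left side differs from $c(z^+)$ by at most $K\|d\|^3\le r\|d\|^3$. Also $c_j^2|\xi_j|\le Kc_j\|d\|^2$. This proves (11).

Similarly, $f_r(z^+)\le f_r(z+d)+\nabla f_r^{\mathrm T}A\xi+Kr\|d\|^3$. By (5) and (6), $\nabla f_r^{\mathrm T}A\xi=\lambda(z)^{\mathrm T}B\xi=-\lambda(z)^{\mathrm T}q$. Expanding $f_r(z+d)$ and inserting the estimate of $q_j$ gives (12). □

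**Lemma 4** *Let Assumptions 1–4 hold. For large $r$, the tests in Steps 2 and 3 are passed.*

*Proof* Every direction from Step 1 satisfies $\|d\|_G\le\Delta/4$ and $\nabla\Phi^{\mathrm T}d+\frac12d^{\mathrm T}Qd\le0$. Put $u=C^{-1}A^{\mathrm T}d$. Then $\|u\|\le1/4$ and $\mu\|u\|^2\le\delta\|d\|_G^2$.

By (11), $c_j(z^+)/c_j\ge1+u_j-K\|d\|^2>0$. We use

$$-\log(1+a-b)\le-a+a^2+2b\qquad(|a|\le\tfrac14,\ 0\le b\le\tfrac14).$$

Write $H=H_r(z,\lambda(z))$. With (12) and $r^2\Delta^3=\mu/r$, we obtain

$$\begin{aligned}\Phi(z^+)-\Phi(z)&\le\nabla\Phi^{\mathrm T}d+\tfrac12d^{\mathrm T}Hd+\delta\|d\|_G^2+K\mu/r\\ &\le-\delta\|d\|_G^2+K\mu/r .\end{aligned}$$

In Step 2 we have $\delta\|d\|_G^2=\mu/16$, so its test is passed. In Step 3 the last inequality of (8) follows.

In Step 3, the equation $Qd=-\nabla\Phi$ reads

$$\nabla f_r-A\hat\lambda=-(H+4\delta I)d.\tag{13}$$

Moreover, at any interior point, (5) gives

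$$B\big(\lambda(z)-\hat\lambda\big)=A^{\mathrm T}(\nabla f_r-A\hat\lambda)-C^2\hat\lambda.\tag{14}$$

By Remark 2, it follows that $\|\lambda(z)-\hat\lambda\|\le Kr\Delta$ and $\|\hat\lambda\|\le Kr$. Expand $\nabla f_r(\cdot)-A(\cdot)\hat\lambda$ about $z$. Using (13) and $\|\hat z-z-d\|\le K\Delta^2$, we get

$$\|\nabla f_r(\hat z)-A(\hat z)\hat\lambda\|\le4\delta\|d\|+Kr\Delta^2\le\delta\Delta(1+K/r^2)\le2\delta\Delta .$$

Finally, (11) gives $c_j(\hat z)\hat\lambda_j\le2\mu(\frac54+K\Delta^2)+Kr^2\Delta^3\le3\mu$. □

**Lemma 5** *Let Assumptions 1–4 hold. For large $r$, the test in Step 6 is passed.*

*Proof* All functions are evaluated at $\hat z$, where (8) holds. Put $z^+=T(\hat z,d)$ and $\omega=\hat\lambda-r\bar c$.

Applying (10) to $\hat\lambda/r$ gives $sr\theta\le\|r\nabla\theta-A\hat\lambda\|+\|C\hat\lambda\|\le K$. By (4) and (8), $\|A\omega\|\le K$ and $\|C\omega\|\le3N\mu+2r\theta$. Hence

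$$r\theta\le K,\qquad\|\omega\|\le K.\tag{15}$$

Identity (14) at $\hat z$ gives $\|\lambda(\hat z)-\hat\lambda\|\le K\delta/r^3$. So (8) and (12) imply, for $\|d\|\le1/r$,

$$f_r(z^+)-f_r(\hat z)\le\hat\lambda^{\mathrm T}A^{\mathrm T}d+2\delta\Delta\|d\|+\tfrac12d^{\mathrm T}\hat Hd+\frac{K\delta}{r^3}\|d\|^2+Kr^2\|d\|^3.\tag{16}$$

*Case I. The direction comes from Step 4.* Here $c_i\le c_j$ and $c_ic_j>r\mu$. Thus

$$rc_ic_j=c_i\hat\lambda_i-c_i\omega_i\le3\mu+Kc_i\le\frac{3c_ic_j}r+Kc_i,$$

so $c_j\le K/r$ for large $r$. With $t=c_j/r$ we have

$$t\le K/r^2,\qquad\mu<rt^2,\qquad\|\zeta\|+\|d\|\le Kt,\qquad A^{\mathrm T}d=t(e_i-e_j)-C^2\zeta .$$

In particular, $\|d\|\le1/r$. We estimate the terms of (16).

Since $\hat\lambda\ge0$ and $\hat\lambda_i\le3\mu/c_i<3t$, the first term is at most $3t^2+K\mu t\le Kt^2$. Since $\delta\Delta\le\sqrt\mu<\sqrt r\,t$, the second is at most $K\sqrt r\,t^2$. For the third, (4) and (15) give

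$$\begin{aligned}\tfrac12d^{\mathrm T}\hat Hd&\le Kt^2+r(t-c_i^2\zeta_i)(-t-c_j^2\zeta_j)+Kr\theta^2t^2\\&\le-rt^2+Kt^2,\end{aligned}$$

where $Kr\theta^2t^2$ accounts for the other pairs. The last two terms of (16) are at most $Kt^2$. Therefore

$$f_r(z^+)-f_r(\hat z)\le-(r-K\sqrt r)t^2\le-\mu/2 .$$

By (11) and the formula for $A^{\mathrm T}d$, every index $l$ satisfies $c_l(z^+)\ge(1-K/r)c_l$. The barrier term thus grows by at most $K\mu/r$, and $\Phi(z^+)\le\Phi(\hat z)-\mu/4$.

*Case II. The direction comes from Step 5.* Put $t=\|d\|=\eta/r^3$. Then $\eta t^2=w\mu\ge\mu$ and $d^{\mathrm T}\hat Hd\le-8\eta t^2$.

Indices in $W_\eta\setminus D_\eta$ contribute nothing to $\hat\lambda^{\mathrm T}A^{\mathrm T}d$. On $D_\eta$ we have $\hat\lambda_j\le\eta t/r$, and outside $W_\eta$ we have $\hat\lambda_j\le3\mu/\eta$. Hence $\hat\lambda^{\mathrm T}A^{\mathrm T}d\le K\eta t^2/r$. Since $\delta\Delta\le\eta t$ and $r^2t^3=\eta t^2/r$, (16) yields

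$$f_r(z^+)-f_r(\hat z)\le-(2-K/r)\,w\mu .$$

For $j\in W_\eta$ we have $\nabla c_j^{\mathrm T}d\ge0$. For $j\notin W_\eta$ we have $|\nabla c_j^{\mathrm T}d|\le\Gamma c_j/r^3$. By (11) the barrier term again grows by at most $K\mu/r$. So $\Phi(z^+)\le\Phi(\hat z)-w\mu$. □

By an *operation* we mean one factorization or SLE of order at most $p+N+1$, or one evaluation of $f$, $c$ and their first two derivatives. Put

$$\Psi_0=f(z^{\rm in})-\min_Zf+\theta(z^{\rm in})+\sum_j\log\frac{\Gamma}{c_j(z^{\rm in})}.$$

**Lemma 6** *Let Assumptions 1–4 hold. Then $r$ never exceeds a number $\bar r\le K$. For every $k$, the iterate $z^k$ is produced within $K(1+\Psi_0)\delta_k^{-3}$ operations from the start.*

*Proof* The first claim follows from Lemmas 4 and 5, since $r$ is doubled only when a test fails.

Consider, at the current point $z$,

$$\Psi=\big(f(z)-\min_Zf\big)+r\theta(z)+\mu\sum_j\log\frac{\Gamma}{c_j(z)} .$$

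Its three terms are nonnegative. For fixed $(r,\delta)$ it differs from $\Phi$ by a constant. Halving $\delta$ does not increase $\Psi$, and doubling $r$ at most doubles it.

Call the work between two visits to Step 1 a *pass*, and put $w=1$ for a pass through Step 2. A pass that changes $z$ lowers $\Psi$ by at least $w\mu/32$; for Step 6 this uses the last test in (8). Consequently $\Psi\le r\Psi_0$ throughout.

By (9), the cone searches up to scale $\eta$ cost $O\big(1+8+\dots+(\eta/\delta)^3\big)$ operations. So a pass that changes $z$ costs $O(w)$, and any pass costs $O(\delta^{-3})$, with absolute constants.

In a maximal run of passes with the same $(r,\delta)$, every pass but the last changes $z$. The run is therefore finite, and its cost is

$$O\big(r\Psi_0/\mu+\delta^{-3}\big)=O\big((1+\Psi_0)r^7\delta^{-3}\big).$$

From one run to the next, $r^7\delta^{-3}$ grows by a factor of at least 8. Summing over the runs proves the bound. □

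We can now prove the main result.

**Theorem 1** *Let Assumptions 1–4 hold. Then Algorithm 1 changes $r$ finitely often and generates an infinite sequence $\{z^k\}$. Every accumulation point of this sequence is a second-order KKT point of (2).*

*Proof* By Lemma 6 the sequence is infinite, and we may take $r$ to be constant. Let $z^k\to z^*$ along a subsequence. By (8) and (10), $\{\lambda^k\}$ is bounded, so we may also assume $\lambda^k\to\lambda^*\ge0$.

A. *The point $z^*$ is a KKT point.* The limit of (8) gives $\nabla f_r=A\lambda^*$ and $C\lambda^*=0$ at $z^*$. Step 5 is reached only if every pair satisfies $c_ic_j\le r\mu$, so $z^*$ is feasible.

Put $\omega^*=\lambda^*-r\bar c(z^*)$. By (4), $\nabla f=A\omega^*$. Also $c_j\omega^*_j=c_j\lambda_j^*-rc_j\bar c_j=0$, and $\omega_j^*=\lambda_j^*\ge0$ whenever $\bar c_j=0$. This is Definition 1.

B. *Condition (3) holds.* Let $I^*=\{j\mid c_j(z^*)=0\}$, and take $h\in\mathcal C(z^*)$. At $z^*$, Definition 2 gives $\nabla\theta^{\mathrm T}h=\sum_j\bar c_j\nabla c_j^{\mathrm T}h=0$. Hence

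$$0=\nabla f_r^{\mathrm T}h=\sum_{j\in I^*}\lambda_j^*\nabla c_j^{\mathrm T}h .$$

All terms are nonnegative, so $\nabla c_j(z^*)^{\mathrm T}h=0$ whenever $\lambda^*_j>0$. By Assumption 3 there are $h^k\to h$ such that, for large $k$ in the subsequence,

$$\nabla c_j(z^k)^{\mathrm T}h^k=\nabla c_j(z^*)^{\mathrm T}h\qquad(j\in I^*).$$

Fix $\eta\in\{1,\frac12,\dots\}$ so small that $\eta$ is below every positive $c_j(z^*)$ and $\eta^2/r^4$ is below every positive $\lambda_j^*$. For large $k$ in the subsequence, the working sets at $z^k$ are

$$W_\eta=I^*,\qquad D_\eta=\{j\in I^*\mid\lambda_j^*=0\},$$

so $h^k\in\mathcal C_\eta$.

For large $k$ we also have $2^N\le(\eta/\delta_k)^3$. The search at scale $\eta$ was therefore carried out, and it found nothing because $z^k$ was recorded. By Lemma 1,

$$(h^k)^{\mathrm T}H_r(z^k,\lambda^k)h^k\ge-8\eta\|h^k\|^2 .$$

Letting $k\to\infty$ and then $\eta\to0$ gives $h^{\mathrm T}H_r(z^*,\lambda^*)h\ge0$. By Definition 2, $(\nabla c_i^{\mathrm T}h)(\nabla c_j^{\mathrm T}h)=0$ at $z^*$ for every pair, biactive or not. So (4) turns this inequality into (3). □

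**Corollary 1** *Let Assumptions 1–4 hold, with $f$ quadratic and $c$ affine. Then every accumulation point of $\{z^k\}$ is a local minimizer of (2).*

*Proof* Near an accumulation point $z^*$, the feasible set is a finite union of polyhedra containing $z^*$. Each is obtained by fixing one vanishing member of every pair at zero. By Theorem 1, $z^*$ is stationary for $f$ on each polyhedron, and $h^{\mathrm T}\nabla^2f\,h\ge0$ for each feasible direction $h$ with $\nabla f(z^*)^{\mathrm T}h=0$. These two conditions characterize the local minimizers of a quadratic function on a polyhedron [21]. □

*Example 1* Take $n=m=1$, $f=-x^2-y^2$, $g=x+y-1$ and $F=x$. Assumptions 1–4 hold with $Z=\widetilde X$, a triangle. The origin is the global *maximizer*. Yet it is a KKT point, and it satisfies the subspace second-order condition because that subspace is $\{0\}$. It violates (3), so Theorem 1 leaves only the minimizers $(1,0)$ and $(0,1)$ as accumulation points.

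## 5 Worst-case complexity

The operation count of Lemma 6 gives a quantitative form of Theorem 1.

**Theorem 2** *Let Assumptions 1–4 hold. There are numbers $K$ and $\bar r$, bounded by universal polynomials in $N$, $\Gamma$ and $1/s$, with the following properties.*

(1) *For every $\varepsilon\in(0,1]$, within $K(1+\Psi_0)\varepsilon^{-3/2}$ operations Algorithm 1 produces an $\varepsilon$-KKT point. By this we mean a pair $(z^k,\omega^k)$ with $c(z^k)>0$ such that, at $z^k$ and for all $j$,*

$$\|\nabla f-A\omega^k\|\le\varepsilon,\qquad c_j\bar c_j\le\varepsilon^{3/2},\qquad|c_j\omega_j^k|\le\varepsilon^{3/2},\qquad\omega_j^k\ge-\bar r\,\bar c_j.\tag{17}$$

(2) *Let $\eta\in\{1,\frac12,\dots\}$ and $\nu\ge0$, and let $k$ be the first index with $(\eta/\delta_k)^3\ge2^\nu$. Then $z^k$ is produced within $K(1+\Psi_0)2^\nu\eta^{-3}$ operations. If $|D_\eta|\le\nu$ at $z^k$, which always holds for $\nu=N$, then*

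$$h^{\mathrm T}\nabla^2_{zz}L(z^k,\omega^k)h\ge-8\eta\|h\|^2$$

*for all $h\in\mathcal C_\eta$ such that $(\nabla c_i^{\mathrm T}h)(\nabla c_j^{\mathrm T}h)=0$ at $z^k$ for every pair.*

*Proof* (1) Take the first $k$ with $3\delta_k^2\le\varepsilon$. Then $\delta_k^2>\varepsilon/12$, and Lemma 6 gives the operation count.

By (4) and (8), the gradient residual is at most $2\delta_k^2\le\varepsilon$. By Step 4, $c_j\bar c_j\le r\mu\le\delta_k^3$. Moreover,

$$|c_j\omega^k_j|=|c_j\lambda_j^k-rc_j\bar c_j|\le\max\{3\mu,r^2\mu\}\le3\delta_k^3\le\varepsilon^{3/2}.$$

The last inequality in (17) follows from $\lambda^k\ge0$ and $r\le\bar r$.

(2) Here $\delta_k^{-3}\le8\cdot2^\nu\eta^{-3}$, so Lemma 6 again gives the count. If $|D_\eta|\le\nu$, then (9) holds at $z^k$, and the search at scale $\eta$ found nothing. The claim follows from Lemma 1 and (4). □

*Remark 3* At $\varepsilon=0$, the conditions (17) together with $c\ge0$ imply Definition 1. Since $\bar r$ is independent of $\varepsilon$, the sign conditions at biactive pairs survive in the limit. Complementarity is measured by products, as is usual for interior point methods. The resulting bound on $\min\{c_j,\bar c_j\}$ is $\varepsilon^{3/4}$.

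*Remark 4* For unconstrained functions with Lipschitz Hessian and bounded initial optimality gap, every algorithm needs $\Omega(\varepsilon^{-3/2})$ derivative evaluations in the worst case to reach $\|\nabla f\|\le\varepsilon$, if the dimension is unrestricted [17]. Theorem 2(1) attains the same exponent for MPCCs, and its constant has no explicit dependence on $p$.

The factor $2^\nu$ in part (2) involves only constraints whose value and multiplier are both small. Some combinatorial cost is to be expected there, because checking (3) includes checking copositivity, which is co-NP-complete [22].

## 6 Conclusions

We have given a QP-free interior point algorithm for MPCCs. Under Assumptions 1–4, its outer iterates accumulate only at KKT points that satisfy the second-order necessary condition on the whole critical cone, and it reaches an $\varepsilon$-KKT point in $O(\varepsilon^{-3/2})$ operations. Compared with the theorem of [1], LLSC and the $P_0$ property are removed, the conclusion is raised to second order, and a rate is obtained. In exchange we need Lipschitz Hessians, an interior starting point as in Remark 1, and inner iterations. The parameters were chosen to keep the proofs short, and the method has not been tested numerically.
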